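# Maximum Likelihood Can Tear Neighboring Items Apart in Graphs with Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well maximum likelihood estimation (MLE) in the Bradley–Terry–Luce model compares *adjacent* items of the $\sqrt n\times\sqrt n$ grid, given $L$ comparisons per edge. The comparisons on one edge already determine its score gap to accuracy about $1/\sqrt L$. We construct scores of bounded dynamic range for which, with polylogarithmic $L$, MLE places two equally strong neighbors $\sqrt n/\mathrm{polylog}(n)$ apart. We also prove an upper bound of the same form. When the local dynamic range $\kappa_E$ is a large constant, MLE needs $L=n^{1/2-\Theta(1/\sqrt{\kappa_E})}$ in the worst case to be consistent on all edges, and $L=n^{1-\Theta(1/\sqrt{\kappa_E})}$ to reach the Cramér–Rao rate there. The sample-size requirement of Chen (2023) is therefore nearly necessary, even for neighbors.

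## 1 Introduction

In the Bradley–Terry–Luce (BTL) model, each node $x$ of a graph $G=(V,E)$ is an item with an unknown score $\theta^\star_x$. It beats a neighbor $x'$ with probability $\sigma(\theta^\star_x-\theta^\star_{x'})$, where $\sigma(t)=1/(1+e^{-t})$. Every edge is observed $L$ times, independently. As in [Che23], any two scores differ by at most $\log\kappa$, and adjacent scores differ by at most $\log\kappa_E$. Our graph is the nearest-neighbor grid on
$$V=\{-M,\dots,M\}^2,\qquad N=2M+1,\qquad n=N^2,$$
which is $\mathsf{Grid2D}(n,r=1,p=1)$ in the notation of [Che23].

On this graph, the analysis in [Che23] shows that MLE estimates the gap across every edge to within $O(\kappa_E\sqrt{\log n/L})$, provided that $L\gtrsim\kappa_E^5\,n\log n$. That work attributes the large sample size to a loose bound, $O(\kappa_E^{1.5}\sqrt n)$, on certain residual parameters $V_e$. It asks for a proof that MLE is optimal in the *sparsest regime*, where $L$ is polylogarithmic.

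The same work observes that second-order errors can add up between distant items on a path. Between adjacent items there is no distance over which they could add up. Moreover, the logit of a single edge's win frequency is accurate once $L\gg\log n$. One might therefore expect the guarantee for neighbors to survive in the sparsest regime. We show that it does not.

### 1.1 Main contributions

1. We determine the worst-case error of MLE across an edge for all $L\gtrsim\log n$ (Theorems 1 and 2). For large fixed $\kappa_E$, and up to logarithmic factors, the residual term that accompanies the Cramér–Rao rate $1/\sqrt L$ is
$$\frac{\sqrt n}{L}\cdot\min\{L,\sqrt n\}^{-\Theta(1/\sqrt{\kappa_E})}.$$
The lower bound holds with high probability, for explicit scores with $\kappa\le\kappa_E^2$.

2. We show that the worst case of $V_e$ is $n^{1/2-\Theta(1/\sqrt{\kappa_E})}$, and that it grows polynomially for *every* $\kappa_E>1$ (Theorem 3).

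The construction also makes the preconditioned gradient method of [Che23] polynomially slow near the MLE solution in the sparsest regime (Corollary 1).

### 1.2 Related works

Effective resistances entered BTL estimation in [HOS19], and [Che23] used them to bound pairwise errors of MLE. The strongest later guarantees we know for general graphs are [HLX26] and [YM26]. Both need a large spectral gap, which on the grid means $L\gtrsim n\log n$. The error for a given pair is listed as an open direction in [YM26]. The bias of MLE on complete graphs is studied in [WSR20]. We know of no earlier result showing that MLE fails on adjacent items of a grid.

Several ideas below are borrowed. Expanding around the linearized estimator follows [Che23, HLX26]. Level-set arguments for MLE appear in [SY99, HXC23, YM26]. Singular solutions of elliptic equations with rough coefficients go back to [Mey63]. The four-sector geometry and its exponent come from [PS72, Kel74], and "hole filling" comes from [Wid71]. The passage from a singular gradient to a jump was suggested by crack tips in plasticity [HM57]. What is new is that BTL scores can create such a singularity, that sampling noise excites it, and that the nonlinear likelihood equations then produce a tear.

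Up to constants depending on $\kappa_E$, $V_e$ is the $\ell_1$ norm of a unit electrical flow. In unweighted graphs this norm is $O(\log^2n)$ on average over edges, and it is $O(\log n)$ on the two-dimensional torus [SRS18].

### 1.3 Notation

The letters $C,c$ denote positive universal constants, and $K$ denotes a constant depending only on $\kappa_E$. All may change from line to line. We put
$$b=\log\kappa_E,\qquad\lambda=\sigma'(b),\qquad\tau=\sqrt\lambda\asymp1/\sqrt{\kappa_E},\qquad\varepsilon=1/(\lambda L).$$
Edges point right or up. For $e=(x,x')$, let $\nabla_ev=v_{x'}-v_x$, and let $y_e$ be the fraction of comparisons won by $x'$. We regard $\nabla$ as an $|E|\times n$ matrix. Scores are only considered up to a common shift.

## 2 Preliminaries

### 2.1 MLE and effective resistances

If $0<y_e<1$ for all $e$, the MLE solution exists and is unique [For57]. It solves
$$\nabla^\top\big(\sigma(\nabla\theta^{\sf MLE})-y\big)=0.\tag{1}$$
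Let $t_e=\nabla_e\theta^\star$, $z_e=\sigma'(t_e)\in[\lambda,1/4]$, $Z=\nabla^\top\mathrm{diag}(z)\nabla$ and $\Pi=\nabla Z^\dagger\nabla^\top$. The effective resistance and the residual parameter of [Che23] are
$$\Omega_e=\Pi_{e,e}/L,\qquad V_e=\sum_{e'}|\Pi_{e,e'}|.\tag{2}$$
We use three standard facts [LP16, Chapter 2]:

- $\Omega_e\le1/(Lz_e)\le\varepsilon$.
- $\Omega_e\ge1/(L\sum_{e'\in A}z_{e'})$ for every cut $A$ separating the endpoints of $e$.
- $|\Pi_{e,e'}|\le\Pi_{e,e}$.

### 2.2 The MLE error as an electric network

Split the error into a linear part $\xi$ and a residual $u$:
$$\xi=Z^\dagger\nabla^\top(y-\sigma(t)),\qquad g=\nabla\xi,\qquad u=\theta^{\sf MLE}-\theta^\star-\xi.$$
Let $\omega=C\lambda^{-1}\sqrt{\log n/L}$ for a large fixed $C$, so that $\varepsilon\le\omega^2$. An assumption $L\ge K\log n$ makes $\omega$ as small as we wish in terms of $\kappa_E$. We always assume $\omega\le\lambda$. The next lemma, proved in Appendix A.1, is our only use of randomness.

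**Lemma 1.** *Fix a family of at most $n$ edge sets. With probability at least $1-n^{-5}$, every edge satisfies $|y_e-\sigma(t_e)|\le\omega$ and $|g_e|\le\omega$, and every set $A$ in the family satisfies*
$$\bigg|\Big(\sum_Ag_e^2\Big)^{1/2}-\Big(\sum_A\Omega_e\Big)^{1/2}\bigg|\le\omega,\qquad\sum_Az_eg_e^4\le\sum_A\frac{32}{L^2z_e}+8\omega^4.\tag{3}$$

We work on this event. Since $\sigma(-b)>\lambda$, the MLE solution exists. Define
$$a_e=\int_0^1\sigma'(t_e+g_e+s\nabla_eu)\,ds,\qquad F_e=\sigma(t_e)+z_eg_e-\sigma(t_e+g_e),\qquad I_e=a_e\nabla_eu-F_e.$$
Then $I_e=\sigma(\nabla_e\theta^{\sf MLE})-\sigma(t_e)-z_eg_e$. Because $|\sigma''|,|\sigma'''|\le\sigma'$, shifting the argument of $\sigma'$ by $s$ changes it by a factor of at most $e^{|s|}$. Equation (1) and Taylor's theorem now give
$$\nabla^\top I=0,\qquad\frac{z_e}{2(1+|\nabla_eu|)}\le a_e\le\frac14,\qquad|F_e|\le\frac{z_e}8,\tag{4}$$
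$$|F_e|\le z_eg_e^2,\qquad\Big|\frac{F_e}{z_e}-\frac12\tanh(t_e/2)\,g_e^2\Big|\le|g_e|^3.\tag{5}$$
Thus $u$ is the voltage in a network with conductances $a_e$, driven by the sources $F_e$.

Put $\Phi_e=F_e^2/z_e$ and $H_e=a_e(\nabla_eu)^2+\Phi_e$. We write $\Phi(A)$ and $H(A)$ for their sums over an edge set $A$. From (4) alone,
$$|\nabla_eu|\le\sqrt{2H_e/z_e}+2H_e/z_e,\qquad|I_e|\le\sqrt{(a_e+z_e)H_e},\qquad H_e\le2I_e\nabla_eu+5\Phi_e.\tag{6}$$
To check this, let $s=|\nabla_eu|$ and $q=a_es^2$. Then $s^2\le(2q/z_e)(1+s)$, so $s\le\sqrt{2q/z_e}+2q/z_e$. This proves the first bound. It also gives $|F_e|s\le\sqrt{2q\Phi_e}+q/4\le q/2+2\Phi_e$, which proves the third. The second is Cauchy–Schwarz. Summing, we get
$$H(E)\le5\Phi(E),\qquad\sum_A|\nabla_eu|\le\sqrt{\frac{2|A|H(A)}\mu}+\frac{2H(A)}\mu\quad\text{if }z_e\ge\mu\text{ on }A.\tag{7}$$

### 2.3 Boxes and level sets

Let $\Lambda_k=\{\|x\|_\infty\le k\}$, with boundary ring $R_k=\{\|x\|_\infty=k\}$. Write $H[k]$ and $\Phi[k]$ for the sums over edges inside $\Lambda_k$. Let $A_k$ consist of the edges inside $\Lambda_k$ but not inside $\Lambda_{k-1}$, so that $|A_k|\le16k$.

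For an integer $\rho\ge1$, put $\Delta=H[2\rho]-H[\rho]$. Call $k\in(\rho,2\rho]$ *good* if $H(A_k)\le\Delta/\rho$. A good $k$ exists by averaging.

Let $E_k$ be the set of edges with an endpoint in $\Lambda_{k-1}$. Since $\nabla^\top I=0$, every function $v$ satisfies
$$\Big|\sum_{E_k}I_e\nabla_ev\Big|\le\sum_{E_k\cap A_k}|I_e|\,|v(e^+)|,\tag{8}$$
where $e^+$ is the endpoint of $e$ on $R_k$. For $k\in(\rho,2\rho]$, (6) gives
$$H[\rho]\le2\sum_{E_k}I_e\nabla_eu+5\Phi[2\rho].\tag{9}$$

**Lemma 2.** *Let $T\subset\mathbb Z^2$ be finite, $v:T\to\mathbb R$, and $s>0$. Suppose that for each $\ell>\ell_0$, the set $S=\{v\ge\ell\}$ is joined to $T\setminus S$ by at least $\sqrt{|S|}/3$ edges with $|\nabla_ev|\le s$. Then $\max v\le\ell_0+30s\sqrt{|T|}$.*

*Proof.* Start at $\ell=\max v$. While $\ell>\ell_0$, lowering $\ell$ by $s$ adds at least $\sqrt{|S|}/12$ nodes to $S$. This increases $\sqrt{|S|}$ by at least $1/30$, so it can happen at most $30\sqrt{|T|}$ times. ∎

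## 3 MLE on adjacent items

We state the lower bound in Section 3.1 and the upper bound in Section 3.2. Their proofs follow in Sections 3.3 and 3.4.

### 3.1 A lower bound

**Definition 1.** Let $w$ be the power of two in $(\frac12\lambda^{3/4}N,\lambda^{3/4}N]$. Let $f$ be the $4$-periodic function with $(f(0),f(1),f(2),f(3))=(0,b,5,b-5)$. Set
$$\theta^\star_x=\begin{cases}b&\text{if }x\in\Lambda_w,\ |x_2|>|x_1|,\ x_1+x_2\text{ is odd}\quad\text{(the stars)},\\ f(x_1)-b\,\mathbb 1\{x_2\text{ is odd}\}&\text{if }|x_1|\le w,\ |x_2|\ge w+2\quad\text{(the strip)},\\ 0&\text{otherwise.}\end{cases}$$

For $b\ge10$, adjacent scores differ by at most $b$, and all scores lie in $[-b,b]$.

**Theorem 1.** *There are universal constants $\kappa_0,C_0$ such that the following holds for every $\kappa_E\ge\kappa_0$, with $\beta=C_0/\sqrt{\kappa_E}\le1/4$. Take the scores of Definition 1, and suppose that $n\ge K$ and $K\log n\le L\le n^{1-2\beta}$. With probability at least $1-n^{-5}$, the MLE solution exists, and some edge $(x,x')$ with $\theta^\star_x=\theta^\star_{x'}$ satisfies*
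$$\big|\theta^{\sf MLE}_x-\theta^{\sf MLE}_{x'}\big|\ge\frac1K\cdot\frac{\sqrt n}L\cdot\min\{L,\sqrt n\}^{-\beta}.\tag{10}$$
*If $L\le n^{1/5}$, this holds for one of the two horizontal edges at the origin.*

*Proof outline.* By (5), noise tends to exaggerate each step of $f$ in proportion to the effective resistance of that step. The rises and falls of $f$ have unequal resistances, so the strip pushes the two halves of the grid about $\sqrt n/L$ apart. Each half extends to the origin through a wedge of equal scores. The stars insulate the two wedges from each other, so the gap decays very slowly toward the origin. There it must be crossed in two edges. See Section 3.3 for the details. ∎

### 3.2 An upper bound of the same form

**Theorem 2.** *There is a universal $c_0\in(0,1/2]$ such that the following holds for every $\kappa_E\ge1$, with $\alpha=c_0/\sqrt{\kappa_E}$. For any scores with local dynamic range $\kappa_E$, if $\bar L=L/\log n\ge K$, then with probability at least $1-n^{-5}$ the MLE solution exists and*
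$$\max_{e\in E}\big|\nabla_e(\theta^{\sf MLE}-\theta^\star)\big|\le K\Big(\frac1{\sqrt{\bar L}}+\frac{\sqrt n}{\bar L}\min\{\bar L,\sqrt n\}^{-\alpha}\Big).$$

For large fixed $\kappa_E$, the two theorems have the following consequences.

- For polylogarithmic $L\ge K\log n$, the worst-case error across an edge is $\sqrt n$ up to logarithmic factors.
- The error can diverge when $L\le n^{1/2-\beta}$. It always tends to zero when $\bar L\ge n^{1/2-\alpha/4}$.
- The error can exceed $1/\sqrt L$ by a polynomial factor when $L\le n^{1-2\beta}$. It is always at most $K\sqrt{\log n/L}$ when $\bar L\ge n^{1-\alpha}$.

### 3.3 Proof of Theorem 1

Universal constants are fixed first. We then take $\kappa_0$ large, so that $\tau$ is small. Finally, we take $n$ and $L/\log n$ large in terms of $\kappa_E$.

**Step 1: the stars insulate the wedges.** Call $e$ a *wedge edge* if both endpoints satisfy $|x_2|\le|x_1|$. Such an edge has $t_e=0$ and $z_e=1/4$. Every other edge inside $\Lambda_w$ joins a star to a node of score zero. We call it a *star edge*, and it has $z_e=\lambda$.

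At a star $x$, equation (1) gives
$$\sum_{x'\sim x}\sigma(\theta^{\sf MLE}_{x'}-\theta^{\sf MLE}_x)\le4(\sigma(-b)+\omega)\le12\lambda.$$
Also $\sigma(-b+\omega)\le4\lambda$ and $\sigma'\le\sigma$. Hence, however large the error is,
$$a_e\le12\lambda,\qquad|I_e|\le13\lambda,\qquad|\sigma(\nabla_e\theta^{\sf MLE})-y_e|\le12\lambda\qquad\text{on star edges.}\tag{11}$$

Let $\rho_*=\tau^{-1/(2\tau)}$. For $\rho_*\le k\le w$, define
$$\psi_k(x)=\frac{x_1}{\|x\|_\infty}\Big(\frac{\|x\|_\infty}k\Big)^\tau,\qquad\psi_k(0)=0.$$
Consider an edge of $A_i$ with $2\le i\le k$. Along it, the second factor changes by at most $2\tau(i/k)^\tau/i$. The first factor changes by at most $C/i$, and not at all on a wedge edge. Therefore
$$\sum_{e\text{ inside }\Lambda_k}(a_e+z_e)(\nabla_e\psi_k)^2\le Ck^{-2\tau}+C\lambda k^{-2\tau}\sum_{i\le k}i^{2\tau-1}\le C\tau.\tag{12}$$

**Step 2: passing from one scale to the next.** Let $\Sigma_k^\pm=\{x_1=\pm k,\ |x_2|\le k\}$. Let $m_\pm(k)$ be the average of $u$ on $\Sigma^\pm_k$, and let $D(k)=m_+(k)-m_-(k)$.

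**Lemma 3.** *Suppose that $2\rho\le M$ and $\Delta=H[2\rho]-H[\rho]\le\rho^2$.*

1. *For $\rho\le k\le2\rho$, we have $|m_\pm(k)-m_\pm(2\rho)|\le C\sqrt\Delta$. If $k$ is good, then $|u-m_\pm(k)|\le C\sqrt\Delta$ on $\Sigma_k^\pm$.*
2. *If also $\rho_*\le\rho\le w/2$, then for a universal $\gamma\in[1/2,1)$,*
$$H[\rho]\le\gamma H[2\rho]+\tau D(2\rho)^2+\Phi[2\rho].$$

*Proof.* Compare $\Sigma_k^\pm$ with $\Sigma_{k-1}^\pm$ row by row, and bound the effect of the two extra nodes by the oscillation of $u$ on $\Sigma_k^\pm$. This gives
$$|m_\pm(k)-m_\pm(k-1)|\le\frac Ck\sum_{\text{wedge edges of }A_k}|\nabla_eu|.$$
Summing over $k$ and using (7) with $\mu=1/4$ gives the bound $C(\sqrt\Delta+\Delta/\rho)\le C\sqrt\Delta$. For good $k$, (7) bounds the oscillation on $\Sigma_k^\pm$ by the same quantity. This proves part 1.

For part 2, take a good $k$ and let
$$v=u-\tfrac12\big(m_+(k)+m_-(k)\big)-\tfrac12D(k)\psi_k.$$
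On $\Sigma_k^\pm$ we have $|v|\le C\sqrt\Delta$. On all of $R_k$, the function subtracted from $u$ lies between $m_-(k)$ and $m_+(k)$. So $|v|$ is at most the oscillation of $u$ on $R_k$, which by (7) is at most $C(\sqrt\Delta/\tau+\Delta/(\lambda\rho))$.

By (6), the sum of $|I_e|$ over the wedge edges of $A_k$ is at most $C\sqrt\Delta$. By (6) and (11), the sum over its star edges is at most $C\min\{\tau\sqrt\Delta,\lambda\rho\}$. Hence the right side of (8) is at most $C\Delta$. Now (9), (6) and (12) give
$$H[\rho]\le C\Delta+C|D(k)|\sqrt{\tau H[2\rho]}+5\Phi[2\rho].$$
The middle term is at most $\frac12(H[\rho]+\Delta)+C\tau D(k)^2$, and $D(k)^2\le2D(2\rho)^2+C\Delta$. Thus, for a universal $C'\ge1$,
$$H[\rho]\le C'\big(\Delta+\tau D(2\rho)^2+\Phi[2\rho]\big).$$
Adding $C'H[\rho]$ to both sides proves the claim with $\gamma=C'/(1+C')$. ∎

**Step 3: the strip creates a gap.** The next lemma is proved in Appendix A.2.

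**Lemma 4.** *Let $U=\varepsilon w$. On the event of Lemma 1, for a suitable family of edge sets,*
$$D(w)\ge cU,\qquad H(E)\le C\sqrt\tau\,U^2,\qquad\Phi[2^{-j}w]\le C\lambda2^{-j}U^2\quad(0\le j\le\log_2w).$$

**Step 4: the gap decays slowly.** Put $\rho_j=2^{-j}w$, $D_j=D(\rho_j)$, and
$$h_j=\frac{H[\rho_j]}{D_j^2},\qquad d_j=\frac{H[\rho_j]-H[\rho_{j+1}]}{D_j^2}\le h_j.$$
Let $J$ be the first index with $D_J\ge C_*\rho_J$ or $\rho_J<2\rho_*$. Here $C_*\ge2$ is a universal constant chosen in Step 5. We claim that for $j\le J$,
$$D_j\ge2^{-j/2}D_0>0,\qquad h_j\le C_1(\gamma^{j/2}\sqrt\tau+\tau),\tag{13}$$
where $C_1\ge4/(1-\sqrt\gamma)$ is universal. Lemma 4 gives the case $j=0$.

Suppose that (13) holds for some $j<J$. Since $D_j<C_*\rho_j$ and $\tau$ is small, $H[\rho_j]\le\rho_j^2/16$. So Lemma 3 applies with $\rho=\rho_{j+1}$. Part 1 gives
$$|D_{j+1}/D_j-1|\le C\sqrt{d_j},\tag{14}$$
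and in particular $D_{j+1}\ge\gamma^{1/4}D_j\ge D_j/\sqrt2$. Lemma 4 and (13) give $\Phi[\rho_j]\le\tau D_j^2$. Part 2 then yields $h_{j+1}\le\sqrt\gamma\,h_j+4\tau$, which completes the induction.

This argument also shows that $H[\rho_J]\le\rho_J^2/4$. If $J=0$, that bound follows directly from Lemma 4.

Next, (14) implies
$$d_j=h_j-h_{j+1}(D_{j+1}/D_j)^2\le h_j-h_{j+1}+Ch_{j+1}\sqrt{d_j},$$
so $d_j\le2(h_j-h_{j+1})+Ch_{j+1}^2$. Summing and using (13), we get $\sum_{i<j}d_i\le C(1+\tau^2j)$. By (14) and Cauchy–Schwarz,
$$\log(D_0/D_j)\le C\sqrt{j(1+\tau^2j)}\le C(1/\tau+\tau j).$$
For a suitable $C_0$, this means that $D_j\ge\frac{N}{KL}(\rho_j/N)^{\beta/2}$ for all $j\le J$.

If $J\ge1$, comparing this bound with $D_{J-1}<C_*\rho_{J-1}$ gives $\rho_J\ge N/(KL^2)$. The same holds trivially if $J=0$. Since also $\rho_J\ge1$, we conclude that
$$\rho_J\ge\frac N{KL^2},\qquad D_J\ge\frac N{KL}\min\{L,N\}^{-\beta}.\tag{15}$$

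**Step 5: the gap reaches a single edge.** Suppose first that $\rho_J<2\rho_*$. There are nodes of $\Sigma^+_{\rho_J}$ and $\Sigma^-_{\rho_J}$ at which $u$ differs by at least $D_J$. They are joined by a path of at most $8\rho_*$ wedge edges, so one of these edges has $|\nabla_eu|\ge D_J/K$. On it, $\nabla_e\theta^{\sf MLE}=\nabla_eu+g_e$. Since $L\le n^{1-2\beta}$, (15) gives $D_J\ge N^\beta/(K\sqrt L)$. Thus $|g_e|\le\omega$ is negligible, and (10) follows. By (15), this case cannot occur if $L\le n^{1/5}$.

Otherwise $D_J\ge C_*\rho_J$. Choose a good $k\in(\rho_J/2,\rho_J]$. By Lemma 3, $|u-m_\pm(\rho_J)|\le C\rho_J$ on $\Sigma_k^\pm$. The oscillation of $\xi$ on $\Lambda_k$ is at most $4k\omega$. Hence
$$\min_{\Sigma_k^+}\theta^{\sf MLE}-\max_{\Sigma_k^-}\theta^{\sf MLE}\ge D_J-C\rho_J.$$
We now extend this bound to the triangles $T^\pm=\{1\le\pm x_1\le k,\ |x_2|\le|x_1|\}$.

Let $S=\{x\in T^+:\theta^{\sf MLE}_x\ge\ell\}$, where $\ell>\max_{\Sigma_k^+}\theta^{\sf MLE}$. Let $q$ count the edges between $S$ and $T^+\setminus S$. We need three observations.

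- Each row meeting $S$ contains one of these edges. So $S$ meets at most $q$ rows and touches at most $2q$ star edges.
- A column of $T^+$ meeting $S$ either contains one of these edges, or lies in $S$ and so has height at most $q$. Hence $S$ meets at most $2q$ columns, and $|S|\le2q^2$.
- The only other edge that can leave $S$ joins $(1,0)$ to the origin. If $(1,0)\in S$, then $q\ge3$, because rows $-1,0,1$ give three edge-disjoint paths from $(1,0)$ to $\Sigma_k^+$.

Summing (1) over $S$ and using (11), we obtain
$$\sum_{e\text{ between }S\text{ and }T^+\setminus S}\Big(\sigma(|\nabla_e\theta^{\sf MLE}|)-\frac12\Big)\le\lambda q+24\lambda q+\frac q3\Big(\frac12+\lambda\Big)\le\frac q5.$$
Since $\sigma(3)-\frac12>\frac25$, at least $q/2\ge\sqrt{|S|}/3$ of these edges have $|\nabla_e\theta^{\sf MLE}|\le3$. Lemma 2 gives $\max_{T^+}\theta^{\sf MLE}\le\max_{\Sigma^+_k}\theta^{\sf MLE}+Ck$.

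The same argument applies to minima, and to $T^-$. So, for a universal $C_2$ that does not depend on $C_*$,
$$\min_{T^+}\theta^{\sf MLE}-\max_{T^-}\theta^{\sf MLE}\ge D_J-C_2\rho_J\ge D_J/2,\tag{16}$$
once we choose $C_*\ge2C_2$. As $(\pm1,0)\in T^\pm$, one of the two horizontal edges at the origin has an estimated gap of at least $D_J/4$. Together with (15), this proves Theorem 1. ∎

### 3.4 Proof of Theorem 2

By (5), we may apply the following lemma with $\eta=\omega^2$. Theorem 2 then follows from $\nabla(\theta^{\sf MLE}-\theta^\star)=g+\nabla u$.

**Lemma 5.** *Suppose that $u,a,F$ satisfy (4), and that $|F_e|\le\eta z_e$ for all $e$, where $0<\eta\le c\lambda$. Then $\max_e|\nabla_eu|\le K\eta N\max\{\eta,1/N\}^\alpha$.*

*Proof.* Extend the network to $\mathbb Z^2$ by repeated reflection in the lines half a unit outside the grid. Reflected edges inherit $a_e$, $z_e$ and $F_e$, the last with the sign dictated by orientation. Edges crossing a mirror line get $a_e=z_e=1/4$ and $F_e=0$. Then (4) still holds. Center the boxes at an arbitrary node. By (7),
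$$H[\rho]\le9H(E)\le C\eta^2N^2\qquad\text{for }\rho\le N.\tag{17}$$

Call a power of two $2\rho\ge2$ *regular* if $H[2\rho]\le\lambda\rho^2$. In that case, take a good $k\in(\rho,2\rho]$. By (7), $u$ oscillates by at most $C\sqrt\Delta/\tau$ on $R_k$. By (6), $\sum_{A_k}|I_e|\le C\sqrt\Delta$. Applying (8) to $u$ minus one of its values on $R_k$, and then (9), gives $H[\rho]\le C\Delta/\tau+C\eta^2\rho^2$. For a suitable $c_0$, this rearranges to
$$H[\rho]\le4^{-\alpha}H[2\rho]+C\eta^2\rho^2.\tag{18}$$

By (17), the largest power of two $\bar\rho\le N$ is regular. Let $\rho_0\ge2$ be the smallest power of two such that all powers of two in $[\rho_0,\bar\rho]$ are regular. Either $\rho_0=2$, or $\rho_0/2$ is not regular. In both cases, (17) gives $\rho_0/N\le K\max\{\eta,1/N\}$.

Iterating (18) gives $H[\rho_0]\le C\eta^2N^2(\rho_0/N)^{2\alpha}$. So for a good $k\in(\rho_0/2,\rho_0]$, the oscillation of $u$ on $R_k$ is at most $K\eta N(\rho_0/N)^\alpha$.

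Finally, let $S=\{x\in\Lambda_k:u_x\ge\ell\}$ with $\ell>\max_{R_k}u$. Along each edge of its boundary $\partial S$, $u$ decreases outward. So (4) gives
$$\frac\lambda4\sum_{\partial S}\min\{1,|\nabla_eu|\}\le\sum_{\partial S}|a_e\nabla_eu|\le\sum_{\partial S}|F_e|\le\frac\eta4|\partial S|.$$
At least half of these edges therefore have $|\nabla_eu|\le2\eta/\lambda$, and $|\partial S|\ge\sqrt{|S|}$. Apply Lemma 2 to $u$, and likewise to $-u$. The oscillation on $\Lambda_k$ exceeds that on $R_k$ by at most $K\eta\rho_0\le K\eta N(\rho_0/N)^\alpha$. This bounds $|\nabla_eu|$ on the edges at the center, which was arbitrary. ∎

## 4 Residual parameters and preconditioning

### 4.1 Can the residual parameters be controlled sharply?

For $\kappa_E>1$, define
$$\nu_0=\frac4\pi\arctan\frac{2\sqrt{\kappa_E}}{1+\kappa_E}=\frac4\pi\arctan(2\tau)<1.$$

**Theorem 3.** *All scores with local dynamic range $\kappa_E$ satisfy $\max_eV_e\le Kn^{(1-\alpha)/2}$. Conversely, for every $\kappa_E>1$ and $\nu\in(\nu_0,1)$, there are scores with $\kappa=\kappa_E$ such that $\max_eV_e\ge c(\kappa_E,\nu)\,n^{(1-\nu)/2}$ for all large $n$.*

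*Proof.* By (2), $V_e$ is the largest value of $|\nabla_eu|$ over solutions of $Zu=\nabla^\top F$ with $\|F\|_\infty\le1$. Multiply such a solution by $\lambda\eta$, where $\eta=c\lambda/N$. Lemma 5 with $a=z$ then gives the upper bound.

For the lower bound, let $\theta^\star_x=b\,\mathbb 1\{|x_2|>|x_1|,\ x_1+x_2\text{ is odd}\}$ on the whole grid. Constants may now depend on $\kappa_E$ and $\nu$. Fix $\mu\in(\nu_0,\nu)$. In polar coordinates $(|x|,\vartheta)$ on the half-plane $x_1\ge0$, define
$$\varphi=|x|^\nu\chi(\vartheta),\qquad\chi(\vartheta)=\begin{cases}\cos(\mu\vartheta)&\text{if }|\vartheta|\le\pi/4,\\ \cot(\mu\pi/4)\sin\big(\mu(\pi/2-|\vartheta|)\big)&\text{otherwise.}\end{cases}$$

Consider a node $x\notin R_M$ with $x_1\ge1$. If $|x_2|\ne x_1$, its four edges have a common conductance $z$ and lie in one closed sector. Taylor expansion gives
$$-(Z\varphi)_x=z(\nu^2-\mu^2)|x|^{\nu-2}\chi+O(|x|^{\nu-4}),\qquad\text{with }\chi\gtrsim1/|x|.$$
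If $|x_2|=x_1$, the node has two edges of conductance $1/4$ and two of conductance $\lambda$. In this case,
$$-(Z\varphi)_x=\sqrt2\,\mu\sin\frac{\mu\pi}4\,\Big(\frac14-\lambda\cot^2\frac{\mu\pi}4\Big)|x|^{\nu-1}+O(|x|^{\nu-2}).$$
Since $\nu_0<\mu<\nu$, both expressions are positive once $|x|$ exceeds a constant $r_0$. Let $\tilde\varphi=\max\{\varphi-r_0^\nu,0\}$. It vanishes on the axis $x_1=0$ and satisfies $Z\tilde\varphi\le KM^{\nu-1}\mathbb 1_{R_M}$ on $\{x_1\ge1\}$.

Let $u$ be the solution of $Zu=\mathrm{sign}(x_1)\mathbb 1_{R_M}$ that is odd in $x_1$. By the maximum principle, $u\ge M^{1-\nu}\tilde\varphi/K$ on $\{x_1\ge0\}$. Now $u$ vanishes at the origin, while $\tilde\varphi\ge1$ at a node within constant distance of it. So some edge has $|\nabla_eu|\ge M^{1-\nu}/K$.

It remains to write $Zu=\nabla^\top F$ with $F$ bounded. For $|j|<M$, send a unit flow along row $j$. For $1\le i\le M$, send a unit flow along the path with corners $(-i,\pm M)$, $(-i,\pm i)$, $(i,\pm i)$, $(i,\pm M)$. The total flow has $\|F\|_\infty\le2$. ∎

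**Remark 1.** Theorem 1 of [Che23] requires numbers $B_e\gtrsim\sqrt{\Omega_e}$ with $\sum_{e'}B_{e'}^2|\Pi_{e,e'}|\le4B_e$. On the grid, $\Pi_{e,e}\ge1$. The requirement therefore forces $B_e\le4$, and then $L\gtrsim V_e$. By Theorem 3, for every $\kappa_E>1$ there are scores for which no choice of $\{B_e\}$ works in the sparsest regime.

### 4.2 Does preconditioning work with sparse samples?

Remark 3 of [Che23] proposes the iteration $\theta\mapsto\theta-\eta\,\mathbf M^\dagger\,\mathrm{grad}\,\mathcal L(\theta)$. Here $\mathcal L$ is the negative log-likelihood, and $\mathbf M$ is either $L\nabla^\top\nabla$ or the oracle choice $LZ$. Fast convergence is argued there under the assumption of large samples. That assumption cannot be dropped.

**Corollary 1.** *In the setting of Theorem 1 with $L\le n^{1/5}$, the following holds with probability at least $1-n^{-5}$. For either preconditioner and every step size, the Jacobian of the iteration at $\theta^{\sf MLE}$, restricted to $\mathbf 1^\perp$, has spectral radius at least $1-KL/n^{1/4}$.*

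*Proof.* The two preconditioners agree within a factor $K$. It thus suffices to show that the largest and smallest values of
$$Q(v)=\frac{\sum_e\sigma'(\nabla_e\theta^{\sf MLE})(\nabla_ev)^2}{\sum_e(\nabla_ev)^2}$$
have ratio at least $n^{1/4}/(KL)$. By Lemma 4, some wedge edge has $|\nabla_eu|\le1$. The indicator of one of its endpoints has $Q\ge c$.

For the smallest value, let $s=\lfloor\sqrt{\rho_J}\rfloor$. Let $\zeta$ be a $(1/s)$-Lipschitz cutoff with values in $[0,1]$, equal to one on $\Lambda_s$ and to zero outside $\Lambda_{2s-1}$. Draw $\ell$ uniformly from the gap in (16), whose length is at least $s^2$. Put $v=\zeta\,\mathbb 1\{\theta^{\sf MLE}>\ell\}$.

Every row of $\Lambda_s$ joins $T^-$ to $T^+$, so the denominator of $Q(v)$ is at least $s$. The level $\ell$ separates the endpoints of $e$ with probability at most $|\nabla_e\theta^{\sf MLE}|/s^2$. Since $|t|\sigma'(t)$ is bounded, the numerator has expectation at most $C$. Hence some $v$ has $Q(v)\le C/s$, and (15) gives $s\ge n^{1/4}/(KL)$. ∎

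## 5 Discussion

On the planar grid, MLE can concentrate second-order errors from far away onto one edge. The failure belongs to the estimator, since that edge's own comparisons give an accurate answer.

Three questions remain open. Theorem 1 needs $\kappa_E$ to exceed a large constant that we have not optimized, while Theorem 3 suggests that some failure occurs for every $\kappa_E>1$. The constants in the exponents $\alpha$ and $\beta$ do not match. Finally, our proofs cover $r=p=1$, and it would be useful to treat a growing radius with one comparison per edge.

## A Deferred proofs

### A.1 Proof of Lemma 1

Hoeffding's inequality gives the bound on $|y_e-\sigma(t_e)|$. Each $g_e$ is a sum of independent centered terms, one per comparison. Their total variance is $\Omega_e\le1$, and each is bounded by $|\Pi_{e,e'}|/L\le\Omega_e$. Hence $\mathbb Eg_e^4\le3\Omega_e^2+\Omega_e^3$, and so $\mathbb E\,z_eg_e^4\le4/(L^2z_e)$.

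The identity $\sum_ez_eg_e^2=\sum_e(y_e-\sigma(t_e))g_e$ shows that the linear map from the centered individual outcomes to $g$ has norm at most $1/(\lambda\sqrt L)$. Let $X$ be any of
$$|g_e|,\qquad\Big(\sum_Ag_e^2\Big)^{1/2},\qquad\Big(\sum_Az_eg_e^4\Big)^{1/4}.$$
Each is a seminorm of $g$ bounded by $\|g\|_2$. So $X$ is a convex, $1/(\lambda\sqrt L)$-Lipschitz function of independent variables in $[-1,1]$. For such functions, Talagrand's inequality [Ver18, Theorem 5.2.16] gives
$$\mathbb P(|X-\mathbb EX|\ge s)\le2e^{-c\lambda^2Ls^2}.$$
In particular, $|\mathbb EX-(\mathbb EX^2)^{1/2}|\le C/(\lambda\sqrt L)$. The lemma follows from a union bound, using $\mathbb EX\le(\mathbb EX^4)^{1/4}$ for the third choice of $X$. ∎

### A.2 Proof of Lemma 4

Let $P$ be the set of horizontal edges inside the strip. Split it into $P_0,\dots,P_3$ according to the first coordinate of the left endpoint modulo $4$. On these classes, $t_e$ equals $b$, $5-b$, $b-10$ and $5-b$. Each class has the same size $m\asymp wN$. We apply Lemma 1 to $E$, $P$, $P_0$, $P_1\cup P_3$, and the edge sets of the boxes $\Lambda_{2^{-j}w}$.

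**Energy bounds.** For large $n$, we have $\omega^4\le\lambda\varepsilon^2w$. So (3) and (5) give $\Phi[\rho]\le C\lambda\varepsilon^2(\rho^2+w)$ for $\rho=2^{-j}w$, which implies the third claim. Only $O(wN)$ edges have $z_e\ne1/4$. Hence
$$H(E)\le5\Phi(E)\le C(\lambda\varepsilon^2wN+\lambda^2\varepsilon^2N^2)\le C\sqrt\tau\,U^2.$$

**The sources in the strip.** For large $b$, $\sigma'(b-5)\ge100\lambda$. So $\Omega_e\le\varepsilon/100$ on $P_1\cup P_3$.

For $e\in P_0$, consider the four consecutive nodes of its row that start at its right endpoint. Except for $O(N)$ choices of $e$, these nodes are cut off by ten edges with $z_{e'}=\lambda$. For such $e$, we have $\Omega_e\ge\varepsilon/10$.

Since $\omega^2/(\varepsilon m)\to0$ as $n\to\infty$, (3) gives
$$\sum_{P_0}g_e^2\ge\frac{\varepsilon m}{11},\qquad\sum_{P_1\cup P_3}g_e^2\le\frac{\varepsilon m}{40},\qquad\sum_Pg_e^2\le5\varepsilon m.$$
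As $t_e\ge0$ on $P_2$, (5) yields
$$\sum_P\frac{F_e}{z_e}\ge\Big(\frac{\tanh(b/2)}{22}-\frac1{80}-5\omega\Big)\varepsilon m\ge cUN.\tag{19}$$

**The gap across the strip.** Define $\phi(i)=-1$ for $i\le-w$ and $\phi(i)=1$ for $i\ge w$. In between, let
$$\phi(i+1)-\phi(i)=\frac{\iota}{\sigma'(f(i+1)-f(i))},$$
where $\iota$ is a normalizing constant. Over each period of $f$, $\phi$ increases by $4/w$. Therefore $\iota\ge\lambda/w$, and $|\phi(i)-i/w|\le4/w$ for $|i|\le w$.

Let $v=\psi_w$ on $\Lambda_w$ and $v_x=\phi(x_1)$ elsewhere. Then $\nabla_ev=\iota/z_e$ on $P$. The only other nonzero gradients lie inside $\Lambda_w$, or on $O(w)$ edges touching the rows $x_2=\pm(w+1)$. On the latter edges, $|\nabla_ev|\le4/w$. Since $\sum_eI_e\nabla_ev=0$, (6) and (12) give
$$\Big|\sum_P\frac{I_e}{z_e}\Big|\le\frac{Cw}\lambda\sqrt{(\tau+1/w)H(E)}\le C\tau^{1/4}UN.\tag{20}$$

By its definition, $|a_e-z_e|\le\omega+\min\{1,|\nabla_eu|\}$. By (4), $\min\{|\nabla_eu|,|\nabla_eu|^2\}\le4H_e/\lambda$. Together with (7), these give
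$$\sum_P\Big|\frac{a_e}{z_e}-1\Big|\,|\nabla_eu|\le K\omega\,UN.\tag{21}$$
Since $a_e\nabla_eu=I_e+F_e$, the bounds (19)–(21) show that $\sum_P\nabla_eu\ge cUN$. In other words, the average of $u(w,x_2)-u(-w,x_2)$ over the rows of the strip is at least $cU$.

**From the strip to the wedges.** Choose $k\in[N/8,N/4]$ such that the vertical edges of the two full columns $x_1=\pm k$ carry total $H$ at most $CH(E)/N$. By (7), $u$ oscillates by at most $C\sqrt{H(E)}$ on each of these columns.

Among the horizontal edges with $w\le|x_1|\le k$ at both ends, all but at most $2N$ have $z_e=1/4$. Apply (7) to the two groups separately, using $N\ge1/\lambda$ and $\sqrt{H(E)}\le\lambda N$. The sum of $|\nabla_eu|$ over all these edges is then at most $CN\sqrt{H(E)}$. It follows that
$$D(k)\ge cU-C\sqrt{H(E)}.$$

Finally, since $H(E)\le w^2$, part 1 of Lemma 3 applies at each of the $O(\log(1/\tau))$ dyadic scales between $w$ and $k$. Therefore
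$$D(w)\ge cU-C\log(1/\tau)\,\tau^{1/4}U\ge cU/2$$
for small $\tau$. ∎
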